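# Leveraging caution in parking and congestion games

Claude

*Autonomous unpublished manuscript*

## Abstract

Kokolaki, Karaliopoulos and Stavrakakis observed that drivers competing for curbside parking may pay less when they know less about the demand. We determine when this effect can be secured in all nonatomic congestion games at once, with arbitrary networks and arbitrary continuous non-decreasing costs. An operator observes the total demand, which has a lower semicontinuous density, and commits to a public announcement rule. The drivers update by Bayes' rule and share a probability weighting function $\psi$. Performance is the expected cost actually paid.

We prove a dichotomy. If $\psi(q)>q$ for even one probability $q$, then a single truthful rule, built without knowledge of the network or its costs, is never worse than full disclosure. It is strictly better whenever the equilibrium shares are sensitive to the demand. If there is no such $q$, every rule that withholds information is strictly worse in some parking game.

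In capacitated networks with an uncongested fallback, in the limit of sharp capacities, our rules leave a fraction of the efficiency loss arbitrarily close to $\inf_q q/\psi(q)$. No public rule can guarantee less, and for prospect-theory weights the infimum is zero. For worst-case drivers we also characterize the demand ceilings that never hurt, and find the exact price of anarchy against an equally uninformed planner.

**Keywords:** parking games, congestion games, information design, probability weighting, price of anarchy

## 1. Introduction

Users of a shared facility usually commit to a choice before they learn how many others want the same thing. A driver turns towards the curb or the garage, and what she pays is settled by a crowd she has not seen. The operator of the facility often does see the crowd, and must decide how much to tell.

Kokolaki, Karaliopoulos and Stavrakakis [11] studied this decision for parking. They found that drivers who know only an upper bound on the demand, and prepare for the worst, compete less for the curb and can pay less than fully informed drivers. They suggested that such *less-is-more* effects extend to competitive services in general.

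The closest results for networks need affine costs, or shifted monomials of a common degree, and the helpful amount of overestimation depends on that degree [5, 13, 18]. For risk-neutral drivers there is a result in the opposite direction: in single-commodity series-parallel networks with affine costs, no public signal improves on full disclosure [9].

This leaves three questions. Can an operator withhold information in a way that works in every network, without knowing the network? How cautious must the drivers be? How much of the loss from selfish behavior can be removed?

We answer them for nonatomic games in which the uncertain quantity is the total demand, messages are public, and all drivers weight probabilities alike. Our mechanism announces the true demand, or the true demand together with a nearby decoy. The drivers know the rule and compute correct posteriors. A single announcement need not lower the cost. The proof groups the announcements into one-parameter families, chosen so that the savings along each family add up to at least a non-negative gap in the potential of the game.

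Section 2 defines the games and Section 3 treats complete information. Section 4.1 contains the main results, for demand with a lower semicontinuous density.

* One mechanism can improve on full disclosure, weakly in all games and strictly in all demand-sensitive ones, if and only if the drivers overweight some probability of a bad outcome (Theorem 4.1).
* For sharply capacitated networks with an uncongested fallback, we find the exact share of the loss that public information can be guaranteed to remove. The same mechanisms approach it (Theorem 4.2).

Section 4.2 treats the worst-case drivers of [11]. When demand is uniform on $[0,N]$, for example, their ignorance is at least as good as complete information in every game. It is also within a factor 2 of an equally uninformed planner, whatever the cost functions. Section 5 gives numerical values, Section 6 reviews related work, and Section 7 discusses the assumptions. The theorems are proved in the Appendix.

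## 2. The congestion game with uncertain demand

**Definition 2.1.** A *game* $\Gamma$ consists of:

* a finite set $\mathcal R$ of resources, each with a continuous non-decreasing cost $c_e:[0,\infty)\to[0,\infty)$;
* finitely many classes of infinitesimal drivers, each a fixed share of the population;
* for each class, a non-empty set of actions, each a subset of $\mathcal R$.

A split of every class over its actions determines the share $y_e$ of all drivers who use resource $e$. The possible vectors $y$ form a polytope $Y$. If the total demand is $k$, an action $A$ costs $\sum_{e\in A}c_e(ky_e)$, and the cost per driver is

$$C(k,y)=\sum_{e}y_e\,c_e(ky_e).$$

The definition covers road networks with many origins and destinations. It also covers additive preferences over parking lots, through resources of constant cost.

A *parking game* is the fluid version of the game in [11]. It has one class and two actions. The garage costs $\beta$, and a curb with $R$ spots and load $x$ costs

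$$c(x)=\gamma-(\gamma-1)\min(1,R/x),\qquad 1<\beta<\gamma .$$

The two costs are equal at the load $\sigma_0=R(\gamma-1)/(\gamma-\beta)$.

**Demand.** The demand $K>0$ has a prior $\pi$ with finite mean. A driver is more likely to be present on a busy day, so she faces the size-biased law $W(dk)\propto k\,\pi(dk)$ [15]. The expected total cost under $\pi$ is the mean demand times the expected cost per driver under $W$. We therefore take all probabilities and expectations under $W$.

**Information.** A *mechanism* draws a public message from a distribution that depends on $K$. The operator commits to it in advance, as in [10]. On hearing the message, the drivers form the Bayesian posterior on $K$.

**Attitude.** The drivers evaluate a random cost $X\ge0$ by its rank-dependent value [20],

$$V(X)=\int_0^\infty\psi\big(\Pr(X>x)\big)\,dx ,$$

where $\psi:[0,1]\to[0,1]$ is non-decreasing, $\psi(0)=0$ and $\psi(1)=1$. Standard cases are:

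* risk neutrality, $\psi(q)=q$;
* the mean of the worst fraction $\alpha$ of outcomes, $\psi(q)=\min(1,q/\alpha)$;
* the prospect-theory weights for losses [19], $\psi(q)=q^d/(q^d+(1-q)^d)^{1/d}$ with $d=0.69$;
* the worst case, or *safety level* [4, 11], $\psi(q)=1$ for all $q>0$.

After a message, a split is an *equilibrium* if each class uses only actions of least value $V$. We allow any measurable selection of equilibria, with one convention: drivers who put all their weight on a single demand $N$ play the same equilibrium $y^N$ as when they are told that $K=N$. The cost of a mechanism $M$ is

$$\mathrm{cost}(M)=\mathbb E\,C(K,y),$$

where $y$ is the equilibrium that follows the message.

**Finite populations.** Suppose each of $n$ drivers is active independently with probability $k$, as in the Bayesian game of [11]. The symmetric mixed equilibria are exactly the equilibria of the game with costs $\hat c_e(x)=\mathbb E\,c_e(1+\mathrm{Bin}(n-1,x))$, for $x\le 1$. Guarantees that hold for all games therefore apply to this model, provided the announcements and the weighting concern $k$.

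## 3. Complete knowledge of demand

**Existence:** When the demand $k>0$ is known, the equilibria are the minimizers over $Y$ of the potential

$$\Phi(k,y)=\sum_e\int_0^{ky_e}c_e(x)\,dx ,$$

and they all have the same cost per driver, which we denote by $L(k)$ [6, 17]. Limits of minimizers are minimizers, so $L$ is continuous on $(0,\infty)$.

**Computation:** We use the envelope theorem [14] in the following form.

**Lemma 3.1.** *Let $F$ and $\partial_\tau F$ be continuous on $[0,T]\times Y$. Let $y(\tau)$ minimize $F(\tau,\cdot)$, with minimum value $F^*(\tau)$. Then*

$$F^*(T)-F^*(0)=\int_0^T\partial_\tau F(\tau,y(\tau))\,d\tau .$$

*Proof.* The function $F^*$ is Lipschitz, being a minimum of uniformly Lipschitz functions. The non-negative function $F(\cdot,y(\tau))-F^*$ vanishes at $\tau$. Hence $(F^*)'(\tau)=\partial_\tau F(\tau,y(\tau))$ at every interior point where $F^*$ is differentiable. ∎

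Define the *potential gap* $D(k,y)=\Phi(k,y)-\Phi^*(k)$, where $\Phi^*(k)=\min_y\Phi(k,y)$.

**Lemma 3.2.** *For $k>0$ we have $D(k,y)\ge0$, with equality exactly when $y$ is an equilibrium at $k$. Moreover $(\Phi^*)'=L$ and*

$$\partial_kD(k,y)=C(k,y)-L(k).\tag{1}$$

*Proof.* The first claim restates the potential characterization. Differentiation gives $\partial_k\Phi=C$, and Lemma 3.1 then gives $\Phi^*(k)=\int_0^kL$. ∎

The identity $(\Phi^*)'=L$ is known; see [8].

**Efficiency:** Full disclosure and a fully informed planner have the costs

$$\mathrm{EQ}=\mathbb E\,L(K),\qquad \mathrm{OPT}=\mathbb E\min_yC(K,y).$$

Throughout, we consider only games with $\mathrm{EQ}<\infty$. When $\mathrm{EQ}>\mathrm{OPT}$, the *residual loss* of a mechanism is

$$\rho(M)=\frac{\mathrm{cost}(M)-\mathrm{OPT}}{\mathrm{EQ}-\mathrm{OPT}} .$$

**Definition 3.1.** A game is *sensitive* at $k_0$ if every neighborhood of $k_0$ contains two demands with no common equilibrium $y$.

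A parking game is sensitive at every $k_0\ge\sigma_0$, because the share at the curb is $\min(1,\sigma_0/k)$. A game with strictly increasing costs has a unique equilibrium $y^k$. It is sensitive somewhere in an open interval unless $y^k$ is constant there, in which case the drivers have no use for the value of $k$.

## 4. Incomplete knowledge of demand

### 4.1 Probabilistic knowledge of demand

In this subsection the prior has a finite, lower semicontinuous density $\pi(k)$. Every piecewise continuous density has such a version. Let $w$ be the density of $\log K$ under $W$, and for $m>1$ put

$$\phi(u)=\sqrt{e^{-u}w(u)},\qquad \phi_m(u)=\inf_v\big[\phi(v)+m|u-v|\big].$$

The function $\phi_m$ is $m$-Lipschitz and satisfies $0\le\phi_m\le\phi$. By lower semicontinuity, it is positive wherever $\phi$ is, and it increases to $\phi$ as $m\to\infty$. For $s<t$ define

$$f(s,t)=2m(m-1)\,e^s\,\big[\phi_m(s)-m^2(t-s)\big]_+ .\tag{2}$$

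Direct integration gives the first formula below. The second follows from $e^s\le e^u$ and $\phi_m(s)\le\phi_m(u)+m(u-s)$.

$$\int_u^\infty f(u,t)\,dt=\Big(1-\frac1m\Big)e^u\phi_m(u)^2,\qquad \int_{-\infty}^uf(s,u)\,ds\le e^u\phi_m(u)^2 .\tag{3}$$

Both integrals are at most $w(u)$, so the following rule is well defined.

**Definition 4.1.** For $0<q<1$ and $m>1$, the *decoy mechanism* $M_{q,m}$ observes $u=\log K$ and announces:

* the pair $(e^u,e^t)$, where $t>u$ is drawn with sub-probability density $(1-q)f(u,t)/w(u)$;
* the pair $(e^s,e^u)$, where $s<u$ is drawn with sub-probability density $q\,f(s,u)/w(u)$;
* the value $K$ alone, with the remaining probability.

The announcement always contains the true demand, and the rule makes no reference to the game.

**Equilibria:** The pair $(k_1,k_2)=(e^s,e^t)$ is announced with density $f(s,t)$, and its larger member is the true demand with posterior probability $q$. Write $\theta=\psi(q)$. Every action costs at least as much at $k_2$ as at $k_1$, so the drivers play the game with resource costs

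$$(1-\theta)\,c_e(k_1y_e)+\theta\,c_e(k_2y_e).\tag{4}$$

If $y$ is their equilibrium, the expected saving relative to full disclosure is

$$G(s,t)=(1-q)\big[L(k_1)-C(k_1,y)\big]+q\big[L(k_2)-C(k_2,y)\big].$$

We now let the two announced values recede from a common point, at speeds matched to the drivers' distortion of the odds.

**Lemma 4.1.** *Suppose $\theta>q$, and put*

$$r=\frac{q(1-\theta)}{\theta(1-q)}\in[0,1).$$

*In every game, for all $n\in\mathbb R$ and $T>0$,*

$$H_n(T):=\int_0^Te^{\,n-\tau}\,G(n-\tau,\;n-r\tau)\,d\tau\ \ge\ 0 .$$

*The inequality is strict if the demands $e^{n-T}$ and $e^{n-rT}$ have no common equilibrium.*

*Proof.* Write $k_1=e^{n-\tau}$ and $k_2=e^{n-r\tau}$. First let $\theta<1$, and put $\eta=\theta/(1-\theta)$. The potential of (4) is

$$(1-\theta)\,\frac{\Phi(k_1,y)}{k_1}+\theta\,\frac{\Phi(k_2,y)}{k_2}.$$

Rescaling it and subtracting terms that do not depend on $y$, we see that the equilibrium minimizes

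$$F(\tau,y)=D(k_1,y)+\eta\,\frac{k_1}{k_2}\,D(k_2,y).$$

Since $k_1'=-k_1$ and $k_2'=-rk_2$, equation (1) gives

$$\partial_\tau F=k_1\big[L(k_1)-C(k_1,y)\big]+\eta r\,k_1\big[L(k_2)-C(k_2,y)\big]-\eta(1-r)\frac{k_1}{k_2}D(k_2,y).$$

The choice of $r$ makes $\eta r=q/(1-q)$, and $D\ge0$. At the equilibrium, therefore, $\partial_\tau F\le k_1G/(1-q)$.

At $\tau=0$ the two demands coincide, so $F^*(0)=0$. Lemma 3.1 yields

$$H_n(T)\ge(1-q)F^*(T)\ge0 .$$

By Lemma 3.2, $F^*(T)=0$ only if the two demands have a common equilibrium.

If $\theta=1$, then $r=0$ and the drivers play $y^N$, with $N=e^n$, for all $\tau$. Equation (1) gives $H_n(T)=(1-q)D(e^{n-T},y^N)$, and both claims follow. ∎

**Theorem 4.1.** *Let the prior have a finite, lower semicontinuous density.*

*(a) Suppose $\theta=\psi(q)>q$, and let $m>\theta(1-q)/(\theta-q)$. Then in every game*

$$\mathrm{cost}(M_{q,m})\le\mathrm{EQ}.$$

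*The inequality is strict if the game is sensitive at some $k_0$ with $\pi(k_0)>0$.*

*(b) Suppose $\psi(q)\le q$ for all $q$. Then every mechanism costs at least $\mathrm{EQ}$ in every parking game. A mechanism that does not almost surely reveal $K$ costs strictly more in some parking game.*

*Proof.* See Appendix A. ∎

The threshold for $m$ decreases with $\theta$. Apart from the demand and its law, the operator thus needs only a lower bound on $\psi(q)$ that exceeds $q$.

**Efficiency:** To measure the saving we turn to facilities that are uncongested until they fill up, after which access is rationed by waiting. This is a standard description of cruising for saturated parking [3].

**Definition 4.2.** A *capacitated network* is a family of games $\Gamma_\lambda$, $\lambda>0$, with fixed classes and actions and with costs

$$c_e(x)=b_e+\lambda\,(x-R_e)_+,\qquad b_e\ge0,\quad 0<R_e\le\infty .$$

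Every class must have a fallback action, such as a garage, that uses only resources with $R_e=\infty$. The capacities become *sharp* as $\lambda\to\infty$.

**Theorem 4.2.** *Let the prior be as in Theorem 4.1, and put $\kappa=\inf_{0<q\le1}q/\psi(q)$.*

*(a) Suppose $\psi(q)>q$. In every capacitated network for which $\mathrm{EQ}-\mathrm{OPT}$ does not tend to zero as $\lambda\to\infty$,*

$$\lim_{m\to\infty}\ \lim_{\lambda\to\infty}\ \rho(M_{q,m})=\frac{q}{\psi(q)} .$$

*(b) For every $\varepsilon>0$ there is a capacitated network with one lot and one garage in which, for all large $\lambda$, every mechanism has $\rho\ge\kappa-\varepsilon$. This includes mechanisms designed for that game.*

*Proof.* See Appendix B. ∎

In the limit of sharp capacities, then, $\kappa$ is the best guarantee that public information can give, and knowing the network does not improve it. It equals $1$ for risk-neutral drivers and $\alpha$ for drivers who average the worst fraction $\alpha$ of outcomes. It equals $0$ for prospect-theory and worst-case drivers. For them, a mechanism that hurts in no game removes as large a share of the loss as desired in this limit.

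Part (a) of each theorem uses the drivers' attitude only through (4). Both therefore also cover drivers who minimize the mean plus one standard deviation, with $\theta=q+\sqrt{q(1-q)}$ and $q\le1/2$.

### 4.2 Strictly incomplete information about demand

We now consider the pre-Bayesian drivers of [4, 11], and allow any prior with finite mean. A *ceiling mechanism* announces a possibly random number $N\ge K$. The drivers know only this bound and minimize their worst-case cost. Since costs rise with demand, their safety-level equilibrium is $y^N$.

**Theorem 4.3.** *For a ceiling mechanism and safety-level drivers, the following are equivalent.*

1. *The mechanism costs at most $\mathrm{EQ}$ in every game.*
2. *It does so in every game with one class choosing between two resources.*
3. *For almost every announced $N$, the conditional law of $K$ under $W$, restricted to $(0,N)$, has a non-decreasing density.*

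*Proof.* See Appendix C. ∎

Under condition 3, the ceiling belongs to the support of the posterior. It is therefore the true worst case even for drivers who know the mechanism. Taking $N$ constant gives the comparison made in [11], now for all games.

**Corollary 4.1.** *Let the prior have a density $\pi$ on $(0,N)$. Safety-level drivers who know only $N$ pay no more in expectation than fully informed drivers, in every game, if and only if $k\pi(k)$ agrees almost everywhere with a non-decreasing function on $(0,N)$.*

The uniform and log-uniform priors on an interval ending at $N$ satisfy this condition.

**Efficiency:** We compare these drivers with a planner who knows the prior but must also choose one split for all demands.

**Theorem 4.4.** *Let $N<\infty$ be the maximum of the support of $K$, and put $h(t)=W(K>t)/(N-t)$ for $0\le t<N$. Over all games and all safety-level equilibria,*

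$$\sup\ \frac{\mathbb E\,C(K,y^N)}{\min_y\mathbb E\,C(K,y)}=\frac{\sup h}{\inf h}\in[1,\infty],$$

*where $0/0$ is read as $1$. Games with two resources approach the supremum.*

*Proof.* See Appendix D. ∎

For risk-neutral drivers with no announcement, the corresponding ratio is unbounded for every such prior. Take a garage of cost $1$ and a free lot of capacity $(1-\varepsilon)N$. For large $\lambda$ the drivers pay $1$, while the planner pays at most $\varepsilon$.

## 5. Numerical results

### 5.1 Impact of the drivers' attitude

Consider a parking game and an announced pair with $k_1\ge\sigma_0$ and $z=k_2/k_1\le\sigma_0/R$. The curb is full at both demands, and indifference in (4) gives the curb share

$$p=\sigma_0\Big(\frac{1-\theta}{k_1}+\frac{\theta}{k_2}\Big).$$

Under full disclosure each driver pays $\beta$. The announcement saves her $(\gamma-1)R(\theta-q)(1/k_1-1/k_2)$, while the informed planner saves $(\beta-1)R\,((1-q)/k_1+q/k_2)$. Conditional on this announcement, the share of the loss removed is

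$$\frac{\gamma-1}{\beta-1}\cdot\frac{(\theta-q)(z-1)}{(1-q)z+q}.$$

The table uses $q=0.1$ and the prices $\beta=5$, $\gamma=7$ from [11]. The three columns indexed by $z$ refer to single announcements. The last column is the overall share $1-q/\theta$ removed in the limit of Theorem 4.2.

| Attitude | $\theta$ | $z=1.2$ | $z=1.5$ | $z=2$ | Sharp capacities |
|---|---|---|---|---|---|
| Prospect theory | 0.17 | 1.8% | 3.6% | 5.5% | 41% |
| Mean plus one standard deviation | 0.4 | 7.6% | 15.5% | 23.7% | 75% |
| Mean of the worst 20% | 0.5 | 10.2% | 20.7% | 31.6% | 80% |
| Worst case | 1 | 22.9% | 46.6% | 71.1% | 90% |

### 5.2 Impact of the demand distribution

For demand uniform on $[\vartheta N,N]$, the ratio in Theorem 4.4 is $2/(1-\vartheta^2)$. For log-uniform demand on the same interval it is $1/(1-\vartheta)$. If log-uniform demand varies tenfold, safety-level drivers therefore pay at most $10/9$ times the uninformed planner's cost, in every network and for all cost functions.

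## 6. Related work

Safety-level equilibria with an unknown number of players are due to Ashlagi, Monderer and Tennenholtz, who established benefits of ignorance for linear costs [4, 5]. Kokolaki et al. [11] found the effect in parking. Alon, Meir and Tennenholtz [1] proposed hiding the number of players to relieve congestion.

The closest results for general networks are those of Meir and Parkes [13] and Sekar et al. [18]. They show that overestimating congestion by a suitable fixed factor acts as a toll, for affine costs and for shifted monomials of a common degree respectively. The idea that caution can replace a toll comes from this line of work. There the factor is a given trait of the users. Piliouras, Nikolova and Shamma [16] showed that attitudes to risk, including the worst-case criterion, change the price of anarchy when the order of service is uncertain.

On the design side, Griesbach et al. [9] optimize public signals about demand for risk-neutral drivers and affine costs. Theorem 4.1(b) is an elementary analogue, for parking, of their result on full revelation. Mareček, Shorten and Yu [12] deliberately add uncertainty to congestion signals in a dynamic model, and Brown [7] designs signals for drivers who dislike slowdowns. Anunrojwong, Iyer and Lingenbrink [2] study persuasion of risk-conscious receivers in a known decision problem.

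In this paper the uncertainty is created by a truthful rule that the drivers fully understand, and one rule must serve every network and every cost function. To our knowledge, neither the existence of such a rule nor the exact guarantees of Theorems 4.2–4.4 were known.

## 7. Conclusions – Discussion

For demand with a lower semicontinuous density and drivers with a common weighting function, a public rule can make less information better across all nonatomic congestion games exactly when the drivers overweight some probability of a bad outcome. Any amount of overweighting suffices. Under sharp capacities, the amount determines the share of the loss that can be guaranteed to disappear. Three features of the model limit these conclusions.

**The measure of welfare:** As in [11], we count the time and money actually spent. The drivers' own weighted evaluation need not improve. In a parking game where the garage is used, it remains $\beta$.

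**The size of the saving:** Theorem 4.1 gives its sign, and the saving can be small when costs rise gently. Theorem 4.2 is an iterated limit and gives no rate of convergence.

**Common attitudes and public messages:** Lemma 4.1 relies on a potential, which drivers with different weights generally lack. We do not know whether a rule that works in all games exists for such a population. Our impossibility results do not cover private messages.

## References

[1] N. Alon, R. Meir, M. Tennenholtz. The value of ignorance about the number of players. *AAAI Late-Breaking Papers*, 2013.

[2] J. Anunrojwong, K. Iyer, D. Lingenbrink. Persuading risk-conscious agents: a geometric approach. *Operations Research* 72, 2024.

[3] R. Arnott, E. Inci. An integrated model of downtown parking and traffic congestion. *Journal of Urban Economics* 60, 2006.

[4] I. Ashlagi, D. Monderer, M. Tennenholtz. Resource selection games with unknown number of players. *AAMAS*, 2006.

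[5] I. Ashlagi, D. Monderer, M. Tennenholtz. Two-terminal routing games with unknown active players. *Artificial Intelligence* 173, 2009.

[6] M. Beckmann, C. B. McGuire, C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

[7] P. N. Brown. Providing slowdown information to improve selfish routing. arXiv:2207.01721.

[8] R. Cominetti, V. Dose, M. Scarsini. The price of anarchy in routing games as a function of the demand. *Mathematical Programming* 203, 2024.

[9] S. M. Griesbach, M. Hoefer, M. Klimm, T. Koglin. Information design for congestion games with unknown demand. *AAAI*, 2024. arXiv:2310.08314.

[10] E. Kamenica, M. Gentzkow. Bayesian persuasion. *American Economic Review* 101, 2011.

[11] E. Kokolaki, M. Karaliopoulos, I. Stavrakakis. Leveraging information in vehicular parking games. arXiv:1207.5747.

[12] J. Mareček, R. Shorten, J. Y. Yu. Signalling and obfuscation for congestion control. arXiv:1406.7639.

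[13] R. Meir, D. Parkes. Congestion games with distance-based strict uncertainty. *AAAI*, 2015. arXiv:1411.4943.

[14] P. Milgrom, I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica* 70, 2002.

[15] R. B. Myerson. Population uncertainty and Poisson games. *International Journal of Game Theory* 27, 1998.

[16] G. Piliouras, E. Nikolova, J. S. Shamma. Risk sensitivity of price of anarchy under uncertainty. *ACM EC*, 2013.

[17] T. Roughgarden, É. Tardos. Bounding the inefficiency of equilibria in nonatomic congestion games. *Games and Economic Behavior* 47, 2004.

[18] S. Sekar, L. Zheng, L. J. Ratliff, B. Zhang. Uncertainty in multi-commodity routing networks: when does it help? arXiv:1709.08441.

[19] A. Tversky, D. Kahneman. Advances in prospect theory: cumulative representation of uncertainty. *Journal of Risk and Uncertainty* 5, 1992.

[20] M. E. Yaari. The dual theory of choice under risk. *Econometrica* 55, 1987.

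## Appendix

### A. Proof of Theorem 4.1

**(a)** An announcement of $K$ alone costs the same as full disclosure, so

$$\mathrm{EQ}-\mathrm{cost}(M_{q,m})=\iint_{s<t}f(s,t)\,G(s,t)\,ds\,dt .$$

The positive part of the integrand is integrable, since $G\le(1-q)L(e^s)+qL(e^t)$ and $\mathrm{EQ}<\infty$. We may therefore change variables and integrate iteratively.

The map $(n,\tau)\mapsto(n-\tau,\,n-r\tau)$ is a bijection from $\mathbb R\times(0,\infty)$ onto $\{s<t\}$, with Jacobian $1-r$. In these coordinates $f=e^{n-\tau}g_n(\tau)$, where

$$g_n(\tau)=2m(m-1)\big[\phi_m(n-\tau)-m^2(1-r)\tau\big]_+ .$$

The hypothesis on $m$ says that $m(1-r)>1$. The expression in brackets thus has slope at most $m-m^2(1-r)<0$. Hence $g_n$ is Lipschitz, non-increasing and eventually zero, and $g_n'<0$ almost everywhere on $\{g_n>0\}$.

Integrating by parts, with $H_n(0)=0$, gives

$$\mathrm{EQ}-\mathrm{cost}(M_{q,m})=(1-r)\int_{\mathbb R}\int_0^\infty\big(-g_n'(\tau)\big)\,H_n(\tau)\,d\tau\,dn .\tag{5}$$

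By Lemma 4.1 this is non-negative.

Suppose the game is sensitive at $k_0$ and $\pi(k_0)>0$. Then $f(s,t)>0$ for all $s<t$ close to $\log k_0$, and some such pair of demands has no common equilibrium. Having no common equilibrium is an open condition, because $\min_y[D(k_1,y)+D(k_2,y)]$ is continuous. The integrand in (5) is therefore positive almost everywhere on a non-empty open set.

**(b)** The hypothesis gives $V(X)\le\mathbb EX$. In a parking game $L(k)=\min(c(k),\beta)$. Fix a posterior $\mu$, and let $p$ be an equilibrium share at the curb.

* If $p=1$, the conditional cost is $\mathbb E_\mu c(K)\ge\mathbb E_\mu L(K)$.
* If $p<1$, the garage is used, so $\beta\le V(c(pK))\le\mathbb E_\mu c(pK)$. The conditional cost is then at least $\beta\ge\mathbb E_\mu L(K)$.

In both cases the last inequality is strict if $\mu$ gives positive mass to both $\{K<\sigma_0\}$ and $\{K>\sigma_0\}$.

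If the mechanism does not almost surely reveal $K$, the posterior is non-degenerate with positive probability. Every non-degenerate posterior gives mass to both sides of some positive rational. By countability, one rational $\sigma$ has this property with positive probability. Choose $R$ so that $\sigma_0=\sigma$. ∎

### B. Proof of Theorem 4.2

**(a)** Put $B=\sum_eb_e$ and

$$a(k)=\min\{\,b\cdot y:\ y\in Y,\ ky_e\le R_e\text{ for all }e\,\}.$$

The fallback actions make this program feasible. The function $ka(k)$ is the value of a linear program whose right-hand side is affine in $k$, so it is convex and piecewise linear. Its derivative $\ell(k)$ exists and is continuous outside a finite set, which has probability zero.

*Complete information.* Fix $k$. In an equilibrium $y$ of $\Gamma_\lambda$, no driver pays more than her fallback costs. Hence $L_\lambda(k)\le B$ and $\lambda(ky_e-R_e)_+\le B$ for all $e$. In particular, limit points of equilibria as $\lambda\to\infty$ respect the capacities. We also have

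$$k\,b\cdot y\le\Phi_\lambda^*(k)\le k\,a(k).$$

It follows that $b\cdot y\to a(k)$ for any choice of equilibria, and that $\Phi^*_\lambda(k)\to ka(k)$.

Each $\Phi^*_\lambda$ is convex, since it is obtained by minimizing a convex function of the loads $x$ over the slices of the convex cone $\{(k,x):x\in kY\}$. When convex functions converge pointwise, their derivatives converge wherever the limit is differentiable. Thus $L_\lambda(k)\to\ell(k)$ outside the finite set.

The planner's cost at $k$ is at most $a(k)\le B$. Her optimal splits satisfy $\lambda y_e(ky_e-R_e)_+\le B$, so their limit points also respect the capacities, and her cost tends to $a(k)$. Bounded convergence now gives

$$\mathrm{EQ}\to\mathbb E\,\ell(K),\qquad\mathrm{OPT}\to\mathbb E\,a(K).\tag{6}$$

*An announced pair.* Fix $k_1<k_2$ and let $y$ be the equilibrium of (4). No driver's weighted cost exceeds $B$, so $\theta\lambda(k_2y_e-R_e)_+\le B$. For large $\lambda$ this forces $k_1y_e<R_e$ for all $e$.

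The costs (4) at $y$ then equal $b_e+\theta\lambda(k_2y_e-R_e)_+$. Hence $y$ is an equilibrium of $\Gamma_{\theta\lambda}$ at demand $k_2$. Its actual expected cost is

$$b\cdot y+q\lambda\sum_ey_e(k_2y_e-R_e)_+=\Big(1-\frac q\theta\Big)\,b\cdot y+\frac q\theta\,L_{\theta\lambda}(k_2).$$

For almost every pair this tends to $\zeta(k_2)$, where $\zeta=(1-q/\theta)\,a+(q/\theta)\,\ell$.

For every $\lambda$, the actual cost is at most the weighted cost because $q<\theta$, and so it is at most $B$. Let $K_2$ be the larger announced value. By bounded convergence,

$$\lim_{\lambda\to\infty}\mathrm{cost}(M_{q,m})=\mathbb E\big[\zeta(K_2)\,\mathbf 1_{\text{pair}}+\ell(K)\,\mathbf 1_{\text{no pair}}\big].\tag{7}$$

*The limit in $m$.* By (3), a pair is announced with probability $(1-1/m)\int e^u\phi_m(u)^2du$. This tends to $1$ by monotone convergence. By (2), whenever a pair is announced,

$$0\le\log K_2-\log K\le\phi(\log K)/m^2 .$$

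The function $\zeta$ is bounded and is almost surely continuous at $K$. Therefore (7) tends to $\mathbb E\,\zeta(K)$. Together with (6), this proves the claim.

**(b)** We may assume $\kappa>0$, since $\rho\ge0$ always. Then $V(X)\le\mathbb EX/\kappa$.

Take a garage of cost $1$ and a lot with base cost $0$ and capacity $R$. Let $\lambda\ge R^{-2}$ and put $R'=R+1/\lambda$. Define the *gain* of an outcome as $1$ minus its expected cost. Note that $J=\mathbb E[1/K]$ is finite, being the reciprocal of the prior mean.

Fix a posterior $\mu$ with equilibrium share $p$ at the lot, and put $Q=\mathbb E_\mu\,\lambda(pK-R)_+$. The conditional gain is $p(1-Q)$.

* If $p=1$, the gain is at most $\mu(K<R')$.
* If $p<1$, the garage is used, so $1\le Q/\kappa$. A positive gain requires $Q<1$, and hence $p\,\mathbb E_\mu K<R'$. Jensen's inequality then gives $p\le R'\,\mathbb E_\mu[1/K]$. The gain is thus at most $(1-\kappa)R'\,\mathbb E_\mu[1/K]$.

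Averaging over messages, every mechanism has gain

$$g_M\le(1-\kappa)R'J+W(K<R').$$

Let $R\to0$. Uniformly in $\lambda\ge R^{-2}$, we have $R'/R\to1$ and

$$W(K<R')\le R'\,\mathbb E\big[K^{-1}\mathbf 1_{K<R'}\big]=o(R).$$

Full disclosure has gain $g_{\mathrm{EQ}}\in[0,W(K<R')]$. The planner has gain $g_{\mathrm{OPT}}\ge\mathbb E\min(1,R/K)=(1-o(1))RJ$. Hence $g_{\mathrm{OPT}}>g_{\mathrm{EQ}}$ for small $R$, and

$$\rho(M)=\frac{g_{\mathrm{OPT}}-g_M}{g_{\mathrm{OPT}}-g_{\mathrm{EQ}}}\ge1-\frac{g_M}{g_{\mathrm{OPT}}}\ge\kappa-o(1).\qquad∎$$

### C. Proof of Theorem 4.3

**3 implies 1.** By (1), for $0\le k_0<N$,

$$\int_{k_0}^NC(k,y^N)\,dk=\int_{k_0}^NL(k)\,dk-D(k_0,y^N)\le\int_{k_0}^NL(k)\,dk .$$

A non-decreasing density on $(0,N)$ is a mixture of the indicators of its upper level sets, and these are intervals ending at $N$. On the event $K=N$ the two costs agree. Integrating over the mixture, and then over $N$, proves condition 1.

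**1 implies 2.** This is immediate.

**2 implies 3.** Let $U$ be smooth with compact support in $(0,\infty)$. Let $a$ be smooth and bounded on $[0,\infty)$, with $a(0)=1$ and $a'>0$. Put $S(k)=k^2a'(k)$ and $g(k)=ka'(k)U(k)$. Consider two resources with costs

$$c_\pm(x)=a(2x)\pm\varepsilon\,g(2x).$$

For small $\varepsilon$ these are positive, bounded and strictly increasing. Write the shares as $y_\pm=(1\mp v)/2$. The equilibrium $v(k)$ solves

$$(a+\varepsilon g)(k-kv)=(a-\varepsilon g)(k+kv).$$

Outside the support of $U$ it is $v(k)=0$. On that compact support, the implicit function theorem gives $v(k)=\varepsilon U(k)+O(\varepsilon^2)$ uniformly.

For bounded $k$ and $v=O(\varepsilon)$, Taylor expansion gives

$$\begin{aligned}C(k,y)&=\tfrac{1-v}2\,(a+\varepsilon g)(k-kv)+\tfrac{1+v}2\,(a-\varepsilon g)(k+kv)\\&=a(k)+\tfrac12S'(k)\,v^2-\varepsilon\,(SU)'(k)\,v+O(\varepsilon^3).\end{aligned}$$

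Subtracting the value at $v(k)$ from the value at $v(N)$ yields

$$C(k,y^N)-L(k)=\frac{\varepsilon^2}2\,\partial_k\Big[S(k)\big(U(N)-U(k)\big)^2\Big]+O(\varepsilon^3).$$

The error is uniform over $k\le N$. Indeed, once $k$ lies beyond the support of $U$, so does $N$, and both the left side and the main term vanish. Condition 2 and $\varepsilon\to0$ therefore give

$$\mathbb E\Big[\partial_k\big[S(k)(U(N)-U(k))^2\big]_{k=K}\Big]\le0 .\tag{8}$$

Fix $b>0$ and a smooth $\chi\ge0$ with compact support in $(0,b)$. Take $U$ supported in $(b,\infty)$ and $a'(k)=\chi(k)/k^2+\xi e^{-k}$, with $\xi>0$. Inequality (8) is linear in $S$, so letting $\xi\to0$ gives

$$\mathbb E\big[\chi'(K)\,U(N)^2\big]\le0 .$$

Since $U$ is arbitrary, $\mathbb E[\chi'(K)\mid N]\le0$ almost surely on $\{N>b\}$.

Let $b$ range over the positive rationals, and let $\chi$ range over a countable $C^1$-dense set of such test functions. For almost every $N$, the conditional law of $K$ then has a non-negative distributional derivative on $(0,N)$. A distribution with this property is a non-decreasing function, which is condition 3. ∎

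### D. Proof of Theorem 4.4

**Upper bound.** For fixed $y$, the function $C(\cdot,y)$ is continuous, non-negative and non-decreasing. There is thus a finite measure $\nu_y$ on $[0,N)$ with $C(k,y)=\nu_y([0,k))$ for $0<k\le N$. Since $\Phi(N,y)=\int_0^NC(k,y)\,dk$, Tonelli's theorem gives

$$\mathbb E\,C(K,y)=\int W(K>t)\,\nu_y(dt),\qquad\Phi(N,y)=\int(N-t)\,\nu_y(dt).$$

Hence

$$(\inf h)\,\Phi(N,y)\le\mathbb E\,C(K,y)\le(\sup h)\,\Phi(N,y).$$

The bound follows because $y^N$ minimizes $\Phi(N,\cdot)$.

**Lower bound.** Rescale so that $N=1$, and fix $t_1,t_2\in[0,1)$. Put

$$s_1=\frac{t_1(1-t_2)}{1-t_1t_2},\qquad s_2=\frac{t_2(1-t_1)}{1-t_1t_2}.$$

These numbers satisfy

$$s_1=t_1(1-s_2),\qquad s_2=t_2(1-s_1),\qquad s_1+s_2<1,\qquad\frac{1-s_2}{1-s_1}=\frac{1-t_2}{1-t_1}.$$

Take two resources with costs $c_i(x)=\min\big(1,(x-s_i)_+/\varepsilon\big)$. For small $\varepsilon$, the split $(1-s_2-\varepsilon,\ s_2+\varepsilon)$ is an equilibrium at demand $1$, since both resources then cost $1$. Counting only the first resource, its expected cost is at least

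$$(1-s_2-\varepsilon)\;W\Big(K\ge\frac{s_1+\varepsilon}{1-s_2-\varepsilon}\Big),$$

which tends to $(1-s_2)\,W(K>t_1)$ as $\varepsilon\to0$.

The planner can choose the split $(s_1,1-s_1)$, at expected cost at most $(1-s_1)\,W(K>t_2)$. The quotient of these two quantities is $h(t_1)/h(t_2)$. Taking the supremum over $t_1$ and $t_2$ completes the proof. ∎
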